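\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sklmc}{\ensuremath{\mathsf{SkolemFC}}}
\newcommand{\hfc}{\ensuremath{\mathsf{HashFC}}}
\newcommand{\sat}{\ensuremath{\mathsf{SAT}}}
\newcommand{\est}{\ensuremath{\mathsf{Est}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hash}{\mathcal{H}}
\newcommand{\bits}{\{0,1\}}

\begin{document}
\title{\bf Approximate Skolem Function Counting by Hashing Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean specification with $n$ inputs and $m$ outputs can be met by many different functions, called its Skolem functions. The main theorem of Shaw, Juba and Meel (AAAI 2024) states that the logarithm of their number can be estimated to relative error $\varepsilon$, with confidence $1-\delta$, using $\tilde O(\frac{m}{\varepsilon^2}\ln\frac2\delta)$ calls to a {\sat} oracle.

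We give a short, self-contained proof of this guarantee by means of a different algorithm. The proof applies one elementary lemma on pairwise independent hashing twice. It needs no sampler, no stopping rule and no model counting theorem. For $\varepsilon<1$, it also lowers the number of calls to $O(\log\frac{n+m}{\varepsilon}\cdot\ln\frac2\delta)$, on queries that contain $O(\varepsilon^{-2})$ copies of the specification. Some change to the algorithm is unavoidable, because the original pseudocode fails on simple inputs. The same lemma also repairs that pseudocode, given the sampler, counter and stopping rule on which it is built.
\end{abstract}

\section{Introduction}

A Boolean formula $F(X,Y)$ with inputs $X=\{x_1,\dots,x_n\}$ and outputs $Y=\{y_1,\dots,y_m\}$ can be read as a specification. A \emph{Skolem function} implements it by choosing a permitted output for every input that has one. The logarithm $\ell$ of the number of Skolem functions measures how much freedom the specification leaves to its implementer.

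Shaw, Juba and Meel~\cite{SJM24} showed how to estimate $\ell$ without constructing any Skolem function. Their main theorem (Theorem~4.5 of the arXiv version) states that their algorithm {\sklmc} returns a value in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$ with probability at least $1-\delta$, after $\tilde O(\frac{m}{\varepsilon^2}\ln\frac2\delta)$ calls to a {\sat} oracle. Here $\tilde O$ suppresses polylogarithmic factors. The algorithm samples inputs, approximately counts the outputs permitted for each, averages the logarithms under a stopping rule, and scales the result by a further approximate count. Its analysis tracks four errors and relies on three substantial results: almost-uniform sampling, approximate model counting, and the Stopping Rule Theorem. This paper shows that the guarantee can be proved without any of the three.

\subsection{Technical Contribution}

Our main contribution is a short proof of the guarantee for every $F$, every $\varepsilon>0$ and every $\delta\in(0,1]$ (Theorem~\ref{th:main}). The quantity $\ell$ is a sum of logarithms of set sizes. The longest run of leading zeros among the hash values of a set estimates such a logarithm with constant expected error. By linearity of expectation, \emph{one hash function serves all terms of the sum at once}, however many there are. The sum of the estimates is itself the size of a set described by a small formula, so a second hash function estimates it in the same way. The only probabilistic tools are the inequalities of Markov, Chebyshev and Hoeffding.

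The resulting algorithm, {\hfc}, makes $O(\log\frac{n+m}{\varepsilon}\cdot\ln\frac2\delta)$ oracle calls for $\varepsilon<1$. Its queries have polynomial size, but each contains $O(\varepsilon^{-2})$ copies of $F$, and we make no claim about practical performance.

We prove the theorem for {\hfc} rather than for the printed pseudocode of {\sklmc}. For that pseudocode the statement is false: it can return $\bot$ with probability one, even when its oracles are exact. We give the counterexample, and show that our lemma also yields a correct version of the sampling loop.

\subsection{Organization}

Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} contains the algorithm and the whole proof. Section~\ref{sec:original}, on which that proof does not depend, returns to {\sklmc}. Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

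The closest work is~\cite{SJM24}, and we know of no other proof of its guarantee. From it we take the expression for $\ell$ in~\eqref{eq:sum} and the formula $G$ that recognizes inputs with two permitted outputs; both are justified below. Exact counting has been studied for true $\forall\exists$ formulas~\cite{PMS23} and for dependency quantified formulas~\cite{FCJST25}. Proof systems for Skolem function counts appear in~\cite{CCKS26}.

The hashing ingredients are classical. Estimating the size of a set from runs of zeros goes back to Flajolet and Martin~\cite{FM85}. Alon, Matias and Szegedy~\cite{AMS99} analyzed the longest run under pairwise independence, and our Lemma~\ref{lem:hash} simply sums their two tail bounds. Counting by hashing and binary search, and gaining accuracy through Cartesian powers, come from Stockmeyer~\cite{Sto83}. Pavan, Vinodchandran, Bhattacharyya and Meel~\cite{PVBM21} turn streaming estimators, including the longest run of zeros, into model counters.

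Two further ideas have close precedents. Weighted counting can be reduced to unweighted counting by representing each weight as a number of auxiliary assignments~\cite{CFMV15}. An inner count can be replaced by copies of a formula under random parity constraints, as has been done for marginal MAP~\cite{XLEGS16} and satisfiability modulo counting~\cite{LJX23}. There the inner estimates are made reliable for all outer assignments simultaneously. Our observation is that, for Skolem function counting, a bound on the expected error of each inner estimate is enough.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n=|X|\ge1$, $m=|Y|\ge1$, and $\log$ has base two. The choice of base does not affect relative error. For a set $A\subseteq\bits^d$, we regard $A^k$ as a subset of $\bits^{kd}$.

\paragraph{{\sat} Oracles.}
A {\sat} oracle decides whether a formula is satisfiable and, if so, supplies a model. {\hfc} uses only the yes/no answer. We describe queries as circuits, which the standard gate-by-gate encoding turns into equisatisfiable CNF formulas of linear size.

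\paragraph{Skolem Functions.}
For $\sigma\in\bits^n$, let $R_\sigma=\{y\in\bits^m: F(\sigma,y)=1\}$. A Skolem function is a map $\Psi:\bits^n\to\bits^m$ with $\Psi(\sigma)\in R_\sigma$ whenever $R_\sigma\neq\emptyset$. As in~\cite{SJM24}, two Skolem functions are identified if they agree on all such $\sigma$, and $\mathsf{Skolem}(F,Y)$ is the resulting set.

\paragraph{Problem Statement.}
Let $\ell=\log|\mathsf{Skolem}(F,Y)|$. From $F$, $\varepsilon$ and $\delta$, we must compute a number that lies in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$ with probability at least $1-\delta$.

\paragraph{Hash Functions.}
Let $\Hash_d$ be the set of affine maps $h(u)=Mu+b$ from $\mathbb F_2^d$ to itself. For uniform $h\in\Hash_d$ and $u\ne v$, the values $h(u)$ and $h(v)$ are independent and uniform. Indeed, their difference $M(u-v)$ is uniform, and $h(u)$ is uniform given $M$. We write $z(w)\in\{0,\dots,d\}$ for the number of leading zeros of $w\in\bits^d$.

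\section{Algorithm}\label{sec:algo}

We first prove the lemma behind {\hfc}, then describe the algorithm and analyze it.

\subsection{Core Ideas}

A Skolem function is a free choice of one element from each nonempty $R_\sigma$, so $|\mathsf{Skolem}(F,Y)|$ is the product of the sizes of these sets. With $S=\{\sigma:|R_\sigma|\ge2\}$, this gives
\begin{equation}\label{eq:sum}
  \ell=\sum_{\sigma\in S}\log|R_\sigma|\ \ge\ |S|.
\end{equation}
Thus a small additive error in each term is a small relative error in $\ell$. We estimate the terms as follows.

\begin{definition}
For $A\subseteq\bits^d$ and $h\in\Hash_d$, let $Z_h(A)=\max_{u\in A}z(h(u))$, with $Z_h(\emptyset)=0$.
\end{definition}

\begin{lemma}\label{lem:hash}
If $A\subseteq\bits^d$ is nonempty and $h\in\Hash_d$ is uniform, then $\E\,\bigl|Z_h(A)-\log|A|\bigr|\le5$.
\end{lemma}

\begin{proof}
Write $Z=Z_h(A)$ and $a=\lfloor\log|A|\rfloor$. For $1\le i\le d$, the number of $u\in A$ with $z(h(u))\ge i$ has mean $\mu_i=|A|2^{-i}$ and, by pairwise independence, variance at most $\mu_i$. This number is positive exactly when $Z\ge i$. Chebyshev's inequality gives $\Pr[Z<i]\le1/\mu_i\le2^{i-a}$, and Markov's gives $\Pr[Z\ge i]\le\mu_i\le2^{a+1-i}$. Summing two geometric series,
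\[
  \E\,|Z-a|=\sum_{i=1}^{a}\Pr[Z<i]+\sum_{i=a+1}^{d}\Pr[Z\ge i]\le2+2 .
\]
Replacing $a$ by $\log|A|$ adds at most $1$.
\end{proof}

Passing from $A$ to $A^k$ multiplies the logarithm by $k$ and leaves the error bound at $5$. For $h\in\Hash_{km}$, we therefore define
\begin{equation}\label{eq:T}
  T_h=\bigl\{(\sigma,i):\sigma\in S,\ 1\le i\le Z_h(R_\sigma^k)\bigr\},
  \qquad\text{so that}\qquad
  |T_h|=\sum_{\sigma\in S}Z_h(R_\sigma^k).
\end{equation}
Writing the integer $i$ in binary makes $T_h$ a subset of $\bits^p$, where $p=n+\lceil\log(km+1)\rceil$. One use of the lemma will show that $|T_h|$ is close to $k\ell$. A second use will estimate $|T_h|$.

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} gives the pseudocode. It uses the formula
\[
  G(X,Y,Y')=F(X,Y)\wedge F(X,Y')\wedge(Y\ne Y').
\]
This formula asks for two distinct permitted outputs, so $G(\sigma,Y,Y')$ is satisfiable exactly when $\sigma\in S$.

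\begin{algorithm}[ht]
\caption{$\hfc(F(X,Y),\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\If{$\varepsilon\ge1$ or $G$ is unsatisfiable} \Return $0$ \label{line:trivial}
\EndIf
\State $\eta\gets\varepsilon/4$, \ $k\gets\lceil40/\eta\rceil$, \ $p\gets n+\lceil\log(km+1)\rceil$, \ $r\gets2\lceil4\ln(2/\delta)\rceil+1$
\For{$j=1,\dots,r$}
  \State draw $h\in\Hash_{km}$ and $h'\in\Hash_{kp}$ uniformly and independently
  \State $q\gets Z_{h'}(T_h^k)$, found by binary search \label{line:search}
  \State $\est_j\gets2^{q/k}/k$, rounded to a rational with relative error at most $\eta$
\EndFor
\State \Return the median of $\est_1,\dots,\est_r$
\end{algorithmic}
\end{algorithm}

\paragraph{Oracle Access.}
The set $T_h$ is never listed. By~\eqref{eq:T}, it is the projection onto $(X,I)$ of the models of
\[
  \Phi_h=G(X,Y,Y')\ \wedge\ F(X,Y_1)\wedge\dots\wedge F(X,Y_k)\ \wedge\ \bigl(1\le I\le z(h(Y_1,\dots,Y_k))\bigr).
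\]
Take copies $\Phi_h^{(1)},\dots,\Phi_h^{(k)}$ on disjoint variables, all with the same $h$. For $1\le v\le kp$, we have $Z_{h'}(T_h^k)\ge v$ exactly when
\begin{equation}\label{eq:query}
  \Phi_h^{(1)}\wedge\dots\wedge\Phi_h^{(k)}\ \wedge\ \bigl(z(h'(X^{(1)},I^{(1)},\dots,X^{(k)},I^{(k)}))\ge v\bigr)
\end{equation}
is satisfiable. These are the queries made in line~\ref{line:search}.

\subsection{Illustrative Example}

Let $X$ and $Y$ be two-bit integers and let $F$ say $Y<X$. The four inputs permit $0$, $1$, $2$ and $3$ outputs, so $S=\{2,3\}$ and $\ell=\log6\approx2.585$. For $\varepsilon=0.8$ we have $k=200$, and the two values of $k\log|R_\sigma|$ are $200$ and about $317$. Suppose $h$ estimates them as $201$ and $316$. Then $|T_h|=517$ and $k\log|T_h|\approx1802.8$. If $h'$ gives $q=1804$, the round reports about $2^{9.02}/200\approx2.596$.

\subsection{Analysis of \texorpdfstring{\hfc}{HashFC}}

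\begin{theorem}\label{th:main}
For every $F(X,Y)$, $\varepsilon>0$ and $\delta\in(0,1]$, the output $\est$ of {\hfc} satisfies
\[
  \Pr\bigl[(1-\varepsilon)\ell\le\est\le(1+\varepsilon)\ell\bigr]\ge1-\delta,
  \qquad\text{where }\ell=\log|\mathsf{Skolem}(F,Y)|.
\]
The algorithm makes $O(\log\frac{n+m}{\varepsilon}\cdot\ln\frac2\delta)$ calls to a {\sat} oracle if $\varepsilon<1$, and none otherwise. In particular, it makes $\tilde O(\frac m{\varepsilon^2}\ln\frac2\delta)$ calls. Given the oracle, it runs in time polynomial in $|F|$, $n$, $m$, $1/\varepsilon$ and $\ln(2/\delta)$.
\end{theorem}

\begin{proof}
We treat the estimate first and the cost second.

\subsubsection*{Proof for Correctness}

The answer $0$ in line~\ref{line:trivial} is valid, since either $\varepsilon\ge1$ or $\ell=0$. Otherwise $\eta<1/4$ and $\ell\ge1$. Consider one round, and note that $5/(\eta k)\le1/8$.

\paragraph{(1) The first hash function.}
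By~\eqref{eq:sum}, \eqref{eq:T} and Lemma~\ref{lem:hash},
\[
  \E\,\bigl||T_h|-k\ell\bigr|
  \ \le\ \sum_{\sigma\in S}\E\,\bigl|Z_h(R_\sigma^k)-\log|R_\sigma^k|\bigr|
  \ \le\ 5|S|\ \le\ 5\ell .
\]
By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:first}
  (1-\eta)k\ell\le|T_h|\le(1+\eta)k\ell .
\end{equation}

\paragraph{(2) The second hash function.}
Fix any $h$ satisfying~\eqref{eq:first}. Then $T_h$ is nonempty, so Lemma~\ref{lem:hash} applies to $T_h^k$ and $h'$. By Markov's inequality, $\bigl|q-k\log|T_h|\bigr|\le\eta k$ with probability at least $7/8$. Since $1-\eta\le2^{-\eta}$ and $2^\eta\le1+\eta$, this implies
\begin{equation}\label{eq:second}
  (1-\eta)|T_h|\le2^{q/k}\le(1+\eta)|T_h| .
\end{equation}

\paragraph{(3) The median.}
With probability at least $3/4$, both~\eqref{eq:first} and~\eqref{eq:second} hold. Allowing for the rounding, we then have
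\[
  (1-\varepsilon)\ell\le(1-\eta)^3\ell\le\est_j\le(1+\eta)^3\ell\le(1+\varepsilon)\ell .
\]
The median misses this interval only if at least half of the $r$ independent rounds do. By Hoeffding's inequality, that has probability at most $e^{-2r(1/4)^2}=e^{-r/8}\le\delta$.

\subsubsection*{Proof for Complexity}

Binary search over $q\in\{0,\dots,kp\}$ takes at most $\lceil\log(kp+1)\rceil$ queries. For $\varepsilon<1$, the total is therefore at most $1+r\lceil\log(kp+1)\rceil=O(\log\frac{n+m}{\varepsilon}\cdot\ln\frac2\delta)$. Each query~\eqref{eq:query} consists of $k(k+2)$ copies of $F$ and circuits of size polynomial in $k$, $n$ and $m$, so it can be written in polynomial time.
\end{proof}

\section{The Original Algorithm}\label{sec:original}

This section explains why the theorem cannot be proved for {\sklmc} as printed, and how its sampling loop can be kept.

\subsection{Counterexamples for the Printed Pseudocode}

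Each round of {\sklmc} \cite[Algorithm~2 of the arXiv version]{SJM24} draws $\sigma$ almost uniformly from $S$. It obtains an estimate $C$ of $|R_\sigma|$ within a factor $4\sqrt2=2^{2.5}$ and adds $c=(\log C)/m$ to a running sum. The loop stops at the first round $t$ in which the sum reaches a threshold $s=\Theta(\varepsilon^{-2}\ln\frac2\delta)$. With $g$ an estimate of $|S|$, the algorithm sets $\est=(s/t)\,mg$. It returns $\bot$ if $2.5\,g>0.1\,\est$, and $\est$ otherwise.

Let $F$ be a tautology with $m=1$, and let all oracles be exact. Then $c=1$ in every round, so $t\ge s$ and $\est\le g$. The algorithm always returns $\bot$.

Neither deleting the final test nor conditioning on passing it restores the guarantee. Let $F$ be a tautology with $m=50$, and take $\varepsilon=0.01$, for which $s>100$. Let $g=2^n$ be exact, and let $C=2^{47.5}$ in every round, as the counter's tolerance allows. Then $c=0.95$ and $0.9\le s/t\le0.95$. Hence $\est\ge45g$ passes the test, yet $\est\le0.95\,\ell$.

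\subsection{Repairing the Sampling Loop}

Lemma~\ref{lem:hash} supplies a sufficiently accurate increment. For this variant only, we assume the three tools of~\cite{SJM24}, with tolerance $\eta\in(0,1)$:
\begin{enumerate}
\item A sampler gives i.i.d.\ elements of $S$, each element having probability within a factor $1+\eta$ of $1/|S|$.
\item A counter returns $g$ within a factor $1+\eta$ of $|S|$ with probability at least $1-\delta/2$.
\item The Stopping Rule Theorem~\cite{DKLR00}: let $s=1+4(e-2)(1+\eta)\eta^{-2}\ln(4/\delta)$, and add i.i.d.\ variables in $[0,1]$ with mean $\mu>0$ until their sum reaches $s$. If this takes $t$ terms, then $|s/t-\mu|\le\eta\mu$ with probability at least $1-\delta/2$.
\end{enumerate}

\begin{proposition}\label{prop:repair}
Handle $\varepsilon\ge1$ and $S=\emptyset$ as in line~\ref{line:trivial} of Algorithm~\ref{alg:main}. Otherwise let $\eta=\varepsilon/6$ and $k=\lceil5/\eta\rceil$. Run {\sklmc} with the sampler, counter and threshold above, without the final test, and with the increment
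\[
  c=\max\{1,\ Z_h(R_\sigma^k)/k\}/m,
\]
where $h\in\Hash_{km}$ is drawn afresh in each round. Then $|\est-\ell|\le\varepsilon\ell$ with probability at least $1-\delta$. The counter is called once. There are $O(\frac m{\varepsilon^2}\ln\frac2\delta)$ rounds, each using one sample and $O(\log\frac{2m}{\varepsilon})$ further {\sat} calls.
\end{proposition}

\begin{proof}
The increments are i.i.d.\ in $[1/m,1]$, so $t\le\lceil ms\rceil$. Each is found by binary search over $\{0,\dots,km\}$. Since $\log|R_\sigma|\ge1$ on $S$, taking the maximum with $1$ cannot increase the error, and Lemma~\ref{lem:hash} gives
\[
  \bigl|\E[mc\mid\sigma]-\log|R_\sigma|\bigr|\le5/k\le\eta\log|R_\sigma| .
\]
Averaging over $\sigma$ and using~\eqref{eq:sum}, the mean $\mu=\E[c]$ satisfies $(1-\eta)^2\ell\le m|S|\mu\le(1+\eta)^2\ell$. With probability at least $1-\delta$, the values $s/t$ and $g$ estimate $\mu$ and $|S|$ with relative error at most $\eta$. Then $(1-\eta)^4\ell\le\est\le(1+\eta)^4\ell$, which suffices because $\eta=\varepsilon/6<1/6$.
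\end{proof}

The single approximate count costs $\tilde O(\varepsilon^{-2}\ln\frac2\delta)$ {\sat} calls~\cite{CMV16}. If each sample is charged polylogarithmically many calls, as in~\cite{SJM24}, the repaired loop also meets the bound $\tilde O(\frac m{\varepsilon^2}\ln\frac2\delta)$. Theorem~\ref{th:main} needs no such assumption.

\section{Conclusion}\label{sec:concl}

The approximation guarantee for Skolem function counting follows from two facts. Every nonzero term of $\ell$ is at least one, and a pairwise independent hash function estimates the logarithm of a set's size with constant expected error. Using the second fact twice gives a complete proof with logarithmically many oracle calls. Whether the formula $\Phi_h$, handed to an existing projected model counter, can compete with sampling in practice is a question for experiments.

\end{document}
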